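# A (3+ε)-Approximation for Symmetric Deadline TSP in Quasi-Polytime, with Arbitrary Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In *deadline TSP*, the nodes of a metric space carry rewards and deadlines, and we want a path from a given root that collects as much reward as possible on time. Friggstad and Swamy gave a $(7.63+\epsilon)$-approximation that runs in time $n^{O(\log n\Delta)}$ when distances are integers bounded by $\Delta$. For distances written in binary, this time can be exponential.

We remove $\Delta$ from the exponent and also lower the ratio. For symmetric metrics with arbitrary rational distances and any fixed $\epsilon>0$, we give a deterministic $(3+\epsilon)$-approximation whose running time is $n^{O(\log^8 n)}$ times a polynomial in the input length. More generally, an $\alpha$-approximation for point-to-point orienteering yields a $(1+\epsilon)(\alpha+1)$-approximation with this many calls, even in asymmetric metrics. The main ingredient is a separator theorem for near-optimal solutions. For symmetric integer distances bounded by $\Delta$, we also obtain a $2.55$-approximation within the earlier bound of $n^{O(\log n\Delta)}$. Neither algorithm runs in polynomial time.

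## 1 Introduction

A vehicle that cannot serve every client must decide both whom to serve and in what order. *Deadline TSP* is a basic problem of this kind. We are given a metric $(\{r\}\cup V,c)$ on $n$ nodes, and each $v\in V$ has a reward $\pi_v\ge 0$ and a deadline $D_v\ge0$. We want a maximum-reward path from $r$ that reaches each of its nodes by that node's deadline. An important special case is *point-to-point (P2P) orienteering*, which asks for a maximum-reward walk of bounded length between two given nodes.

P2P orienteering has a polytime $(2+\epsilon)$-approximation in symmetric metrics [5], but deadline TSP is less well understood. Bansal et al. [1] gave a polytime $O(\log n)$-approximation. Zhao and Xiao [12] recently improved this to $O(\sqrt{\log n/\log\log n})$, even for asymmetric metrics and time windows. Friggstad and Swamy [9] obtained a constant factor, $7.63+\epsilon$, in time $n^{O(\log n\Delta)}$ for integer distances at most $\Delta$.

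The dependence on $\Delta$ is a serious restriction. Deadlines must be met exactly, so distances cannot be rounded to a polynomial range. As noted in [9, footnote 1], that result leaves room for an NP-hardness proof for constant-factor approximation that uses exponentially large distances. For general time windows, constant factors are indeed impossible in polynomial time unless P = NP [12].

**Our results.** We give what is, to our knowledge, the first constant-factor approximation for deadline TSP that runs in quasi-polynomial time on *all* instances (Theorem 3.1 (a)). We also divide the ratio of [9] by three, up to $\epsilon$, within its own time bound (Theorem 3.1 (b)). The table compares the results for symmetric metrics. It takes $\epsilon$ fixed and omits factors polynomial in the input length.

| | Ratio | Time | Distances |
|---|---|---|---|
| Zhao and Xiao [12] | $O(\sqrt{\log n/\log\log n})$ | polynomial | arbitrary |
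| Friggstad and Swamy [9] | $7.63+\epsilon$ | $n^{O(\log n\Delta)}$ | integers at most $\Delta$ |
| Theorem 3.1 (a) | $3+\epsilon$ | $n^{O(\log^8 n)}$ | arbitrary |
| Theorem 3.1 (b) | $2.55$ | $n^{O(\log n\Delta)}$ | integers at most $\Delta$ |

Consequently, approximating symmetric deadline TSP within a constant larger than $3$ is not NP-hard unless NP has quasi-polytime algorithms.

Both algorithms are deterministic reductions to P2P orienteering, and neither uses symmetry. With the directed orienteering algorithm of [12], we therefore get a quasi-polytime $O(1)$-approximation for *asymmetric* deadline TSP with arbitrary distances. Section 4 covers some related problems. A polytime constant-factor approximation remains open.

**Our techniques.** We start from the idea of [9]. One cuts an optimal path into phases that are almost shortest paths, and skips some reward to gain enough time to treat each phase as an orienteering instance. There may be $\Omega(n)$ phases, so we cannot guess all their endpoints. Nor can we solve the phases independently, since different phases could then count the same reward.

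We instead divide the phases *in space*. We show that, after losing an $\epsilon$-fraction of the reward, any large set of phases can be split in a roughly balanced way by a simple region of the metric. The region's boundary cuts only polylogarithmically many phases. We guess those phases, solve them greedily, and recurse inside and outside the region. The two recursive calls use disjoint node sets, so the approximation ratio does not grow with the depth.

**Related work.** Several of our tools come from earlier papers.

- The regret, or excess, of a path is due to Blum et al. [3]. Our $\mathrm{exc}_\mu$ is a variant of the $\mu$-excess of Chen and Har-Peled [8].
- Ren and Salavatipour [11] combined $\mu$-excess with the phases of [9], dropping only a small fraction of the reward to save time. They obtain approximation schemes for doubling and bounded-treewidth metrics using subproblems with several paths. Their running times have $\log\Delta$ in the exponent.
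- The greedy charging argument is that of Chekuri and Kumar [6], as used in [9].
- Our recursion resembles the recursive greedy algorithm of Chekuri and Pál [7]. That algorithm splits the path in time and gives a logarithmic ratio for submodular rewards, which Belgi and Nutov [2] recently achieved in polynomial time.
- Choosing a scale from a smallest heavy ball and then cutting at a random radius is familiar from geometric separators (see [10]).
- Part (b) uses a discrete form of the continuous greedy algorithm [4].

## 2 Preliminaries and notation

Let $V'=\{r\}\cup V$ and $n=|V'|\geq 2$, and set $\pi_r=D_r=0$. Distances $c_{uv}$ are nonnegative rationals that satisfy $c_{vv}=0$ and the triangle inequality. They need not be symmetric, and distinct nodes may be at distance zero. The *round-trip distance* $d(u,v):=c_{uv}+c_{vu}$ is symmetric and satisfies the triangle inequality. We write $\mathrm{ball}(x,R):=\{v:d(x,v)\le R\}$. Logarithms are in base two.

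We view walks as sequences of nodes. A path is *rooted* if it starts at $r$. For a path $P$, let $P_{uv}$ be its $u$-$v$ subpath, and if $P$ is rooted let $c_P(v):=c(P_{rv})$. Throughout, $P^*$ is an optimal solution and $\mathsf{opt}=\pi(P^*)$.

**Regret and excess.** The *regret* of a $u$-$w$ walk $Q$ is $\mathrm{reg}(Q):=c(Q)-c_{uw}$. This is the time saved by replacing $Q$ with the edge $uw$. For an integer $\mu\ge1$, let $\mathrm{exc}_\mu(Q)$ be the least total regret of a partition of the node sequence of $Q$ into at most $\mu$ consecutive subwalks. Edges between different parts are not charged.

**Fact 2.1.**

(a) The regrets of edge-disjoint subwalks of $Q$ sum to at most $\mathrm{reg}(Q)$.

(b) Passing to a nonempty subsequence increases neither $\mathrm{reg}$ nor $\mathrm{exc}_\mu$.

(c) Inserting a closed walk $C$ at a node increases each of these by at most $c(C)$.

*Proof.* For (a), shortcut all the subwalks. The resulting walk still has length at least $c_{uw}$. A subsequence is obtained by taking a subwalk and then shortcutting between its ends, which gives (b) for regret. For excess, restrict an optimal partition to the subsequence. For (c), keep $C$ in the part that contains the node. ∎

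**Point-to-point orienteering.** An instance consists of two nodes $u,w$ (possibly equal), a length bound of at least $c_{uw}$, and nonnegative node rewards. We let $\mathcal A$ be a deterministic algorithm that returns a $u$-$w$ walk within the length bound whose reward is at least $1/\alpha$ times the best possible. Each node's reward counts once.

In polynomial time one can achieve $\alpha=2+\epsilon$ in symmetric metrics for any fixed $\epsilon>0$, by [5] and the usual scaling of rewards. One can achieve $\alpha=O(1)$ in asymmetric metrics [12, Theorem 1].

**Checkpoints and legs.** A *checkpoint* is a pair $(w,\tau)$ of a node and a time. A *leg* is a pair of checkpoints $p=(u,\tau)$ and $p'=(w,\tau')$ with $\tau+c_{uw}\le\tau'$. A *route* for this leg leaves $u$ at time $\tau$ and reaches $w$ by time $\tau'$, and may wait along the way.

Such a route can visit a node $v$ no later than time $\tau'-c_{vw}$. So every node that it visits in the set
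$$N(p'):=\{v: D_v+c_{vw}\ge\tau'\}$$
is visited on time. Finding a route that collects much reward from $N(p')$ is a P2P-orienteering instance.

Routes for consecutive legs can be concatenated. A route that starts at $(r,0)$ yields a feasible deadline-TSP solution: remove the waiting, and keep only $r$ and the first visit to each node that is visited on time.

A *schedule* consists of checkpoints $p_0=(r,0),p_1,\dots,p_k$ and disjoint sets $O_i\subseteq N(p_i)$, such that each $(p_{i-1},p_i)$ is a leg and has a route visiting all of $O_i$.

**Claim 2.2.** Let a rooted path $P$ be partitioned into consecutive subpaths $Q_1,\dots,Q_k$, where $Q_i$ has node set $O_i$ and last node $w_i$. Let $0=\delta_0\le\delta_1\le\dots\le\delta_k$ satisfy
$$c_P(v)+\mathrm{reg}(Q_i)+\delta_i\le D_v\qquad\text{for all $i$ and all } v\in O_i .$$
Then $p_0=(r,0)$, the checkpoints $p_i=(w_i,c_P(w_i)+\delta_i)$, and the sets $O_i$ form a schedule.

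*Proof.* Put $w_0=r$. Since $\delta_{i-1}\le\delta_i$, the subpath $P_{w_{i-1}w_i}$ is a route for the $i$-th leg. For $v\in O_i$, Fact 2.1 gives
$$c_P(w_i)+\delta_i\le c_P(v)+c_{vw_i}+\mathrm{reg}(Q_i)+\delta_i\le D_v+c_{vw_i}. \qquad∎$$

## 3 Constant-factor approximation for arbitrary distances

**Theorem 3.1.** Let $\epsilon\in(0,1)$, and let $\mathcal A$ be an $\alpha$-approximation algorithm for P2P orienteering on the given, possibly asymmetric, metric.

**(a)** For arbitrary rational distances, Algorithm 1 returns a deadline-TSP solution of reward at least $\frac{1-\epsilon}{\alpha+1}\cdot\mathsf{opt}$. It uses $n^{O(\epsilon^{-3}\log^8 n)}$ calls to $\mathcal A$ and arithmetic operations.

**(b)** For integer distances at most $\Delta$, where $\Delta\ge1$, Algorithm 2 returns a deadline-TSP solution of reward at least $(1-\epsilon)(1-e^{-1/\alpha})\cdot\mathsf{opt}$. It uses $n^{O(\epsilon^{-1}\log n\Delta)}$ calls to $\mathcal A$ and arithmetic operations.

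Both algorithms are deterministic, and all numbers they handle have polynomially many bits.

Taking $\alpha$ close to $2$ gives the ratios $3+\epsilon$ and $2.55$ in symmetric metrics, because $1/(1-e^{-1/2})<2.542$.

We assume that $\epsilon\ge1/n$, since otherwise both time bounds allow exhaustive search. For part (a), we fix the following parameters:
$$h=\lfloor\log n\rfloor+1,\qquad \kappa=\lceil h/\epsilon\rceil,\qquad \mu=h\kappa,$$
$$M=9\mu\big(\lceil\log \kappa n\rceil+11\big),\qquad K=4M+4,\qquad T=1+\lceil16\mu\ln n\rceil .$$
Thus $\mu=O(\epsilon^{-1}\log^2n)$, and $M$, $K$ and $T$ are $O(\mu\log n)$.

**Overview and intuition.** We first modify $P^*$ and divide it into phases. Phase $i$ has a *scale* $\sigma_i$, which measures both its regret and the time it has to spare. We arrange that the entire path up to phase $i$ consists of only $\mu$ almost-shortest subpaths, up to an error comparable to $\sigma_i$.

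To state this, let $\Sigma$ contain $0$ and every number $2^j$, $j\in\mathbb Z$, that lies in $[g/8,ng]$ for some positive $g$ of the form $c_{uv}+c_{vw}-c_{uw}$. Note that $|\Sigma|=O(n^3\log n)$.

**Lemma 3.2.** There is a rooted simple path $P$ with $\pi(P)\ge(1-\epsilon)\mathsf{opt}$, a partition of $P$ into consecutive nonempty subpaths $Q_1,\dots,Q_k$ with node sets $O_1,\dots,O_k$, and numbers $\sigma_1\le\dots\le\sigma_k$ in $\Sigma$, such that:

(i) no value occurs more than $9\mu$ times among the $\sigma_i$;

(ii) $\mathrm{reg}(Q_i)\le2\sigma_i$, and $c_P(v)\le D_v-3\sigma_i$ for all $v\in O_i$;

(iii) $\mathrm{exc}_\mu(Q_1\cdots Q_i)\le9\kappa\sigma_i$ for all $i$;

(iv) $d(y,z)>\sigma_i/n$ whenever $y\in O_i$, $z\in O_j$ and $i<j$.

We fix these objects for the analysis of part (a). Let $w_i$ be the last node of $Q_i$, and let $w_0=r$.

Property (iii) lets us describe arrival times concisely, however large the distances are. Let $\mathcal C$ be the set of checkpoints $(w,\lambda+j\sigma/n)$, where $\lambda$ is the length of an $r$-$w$ walk with at most $2\mu$ nodes (counting repetitions), $\sigma\in\Sigma$, and $j\in\{0,\dots,10\kappa n\}$. Then $|\mathcal C|=n^{O(\mu)}$.

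**Lemma 3.3.** There are checkpoints $p_i=(w_i,\tau_i)\in\mathcal C$, for $i=0,\dots,k$, that form a schedule together with $O_1,\dots,O_k$.

Now consider a region of diameter about $R$. Phases of scale far below $R$ lie on $\mu$ almost-shortest paths by (iii), so they cross a randomly placed boundary few times. At most one phase of scale far above $nR$ meets the region, by (iv). Few phases have an intermediate scale, by (i). This is why small separators exist.

The regions we use are the *ellipses*
$$E(a,y,\theta):=\{v: c_{av}+c_{vy}-c_{ay}\le\theta\},\qquad a,y\in V',\ \theta\ge0 .$$
There are at most $n^3$ distinct ellipses, and $E(y,y,\theta)=\mathrm{ball}(y,\theta)$. We say that a set $Z$ *cuts* phase $i$ if $O_i\cup\{w_{i-1}\}$ meets both $Z$ and its complement.

**Lemma 3.4 (Separator lemma).** Let $I\subseteq\{1,\dots,k\}$ with $|I|\ge K$. There is an ellipse $Z$ that cuts at most $K$ phases, such that each of the sets $\{i\in I:w_i\in Z\}$ and $\{i\in I:w_i\notin Z\}$ has at least $|I|/(16\mu)$ elements.

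The algorithm searches for the recursive decomposition that this lemma provides. To *subdivide* a leg $(p,p')$ is to replace it by $(p,p'')$ and $(p'',p')$, for some $p''\in\mathcal C$ that makes both pairs legs.

> **Algorithm 1 (Deadline TSP with arbitrary distances).**
>
> For every $p\in\mathcal C$, call Solve with the single leg $((r,0),p)$, the node set $V'$, and depth $T$. Convert the best route found into a feasible path and return it.

> **Subroutine Solve$(\mathcal L,U,t)$.**
>
> *Input:* a list $\mathcal L$ of legs, a set $U\subseteq V'$, and a depth $t$.
>
> *Output:* a route for each leg of $\mathcal L$, and a set $A\subseteq U$ of nodes that these routes visit on time.
>
> **S1** If $t=0$ or $\mathcal L$ is empty, return the direct routes and $A=\emptyset$.
>
> **S2** Try every sequence of at most $2K$ subdivisions of $\mathcal L$, every partition of the resulting legs into lists $\mathcal L_0,\mathcal L_{\rm in},\mathcal L_{\rm out}$, and every ellipse $Z$. For each choice, do the following.
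>
> - **S2.1** Set $A_0=\emptyset$. For each leg $(p,p')\in\mathcal L_0$ in turn, use $\mathcal A$ to find a route, with rewards $\pi_v$ on $(U\cap N(p'))\setminus A_0$ and zero elsewhere. Add to $A_0$ the nodes of this set that the route visits.
> - **S2.2** Call Solve$(\mathcal L_{\rm in},(U\setminus A_0)\cap Z,t-1)$ and Solve$(\mathcal L_{\rm out},(U\setminus A_0)\setminus Z,t-1)$. Let $A_{\rm in}$ and $A_{\rm out}$ be the sets returned.
> - **S2.3** Concatenate the routes belonging to each leg of $\mathcal L$, and let $A=A_0\cup A_{\rm in}\cup A_{\rm out}$.
>
> **S3** Return the routes and the set $A$ of a choice that maximizes $\pi(A)$.

**Analysis.** Every choice in step S2 yields valid routes that visit $A$ on time, so the output is always feasible. We first derive part (a) from Lemmas 3.2–3.4, and then prove these lemmas.

For $I\subseteq\{1,\dots,k\}$, let $O(I):=\bigcup_{i\in I}O_i$. Any pair $(p_{i-1},p_j)$ with $i\le j$ is a leg, by the triangle inequality. We say that a list *represents* $I$ if it consists of the legs $(p_{i-1},p_j)$ for a family of intervals $\{i,\dots,j\}$ that partition $I$.

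**Lemma 3.5.** Suppose that $t\ge1$, that $\mathcal L$ represents $I$, and that $|I|\le K\big(1-\frac1{16\mu}\big)^{1-t}$. Then, for every $U$, Solve$(\mathcal L,U,t)$ returns a set $A$ with $(\alpha+1)\pi(A)\ge\pi(O(I)\cap U)$.

*Proof.* We use induction on $t$, and exhibit a good choice in step S2.

If $|I|\le K$, put $S=I$ and $I_{\rm in}=I_{\rm out}=\emptyset$, and let $Z$ be any ellipse. Otherwise $t\ge2$. In that case take $Z$ from Lemma 3.4, and let $S$ be the set of phases in $I$ that $Z$ cuts. Split $I\setminus S$ into $I_{\rm in}$ and $I_{\rm out}$ according to whether $w_i\in Z$. Then $O(I_{\rm in})\subseteq Z$ and $O(I_{\rm out})\cap Z=\emptyset$. Moreover, $I_{\rm in}$ and $I_{\rm out}$ each have at most $(1-\frac1{16\mu})|I|$ elements.

In both cases $|S|\le K$. So at most $2K$ subdivisions make $(p_{i-1},p_i)$ a separate leg for every $i\in S$. Let these legs form $\mathcal L_0$.

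Each remaining leg corresponds to an interval of uncut phases. Consecutive uncut phases $i$ and $i+1$ both lie on the same side of $Z$ as $w_i$, so the whole interval is contained in $I_{\rm in}$ or in $I_{\rm out}$. We can therefore choose $\mathcal L_{\rm in}$ and $\mathcal L_{\rm out}$ to represent these two sets.

Let $A_0$ denote its value at the end of step S2.1, and let $U'=U\setminus A_0$. When the leg of $i\in S$ is processed, all nodes of $O_i\cap U'$ still carry their rewards, and some route visits them all. So this call to $\mathcal A$ adds reward at least $\pi(O_i\cap U')/\alpha$ to $A_0$. Summing over $S$ gives
$$\alpha\,\pi(A_0)\ge\pi(O(S)\cap U').$$
By induction, or trivially when the index set is empty,
$$(\alpha+1)\pi(A_{\rm in})\ge\pi(O(I_{\rm in})\cap U'),\qquad(\alpha+1)\pi(A_{\rm out})\ge\pi(O(I_{\rm out})\cap U').$$
The three right-hand sides sum to $\pi(O(I)\cap U')\ge\pi(O(I)\cap U)-\pi(A_0)$. Since $A_0$, $A_{\rm in}$ and $A_{\rm out}$ are disjoint, the lemma follows. ∎

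*Proof of Theorem 3.1 (a).* The single leg $(p_0,p_k)$ represents $\{1,\dots,k\}$, and $k\le n\le(1-\frac1{16\mu})^{1-T}$. By Lemma 3.5, the call for $p=p_k$ collects reward at least $\pi(P)/(\alpha+1)\ge(1-\epsilon)\mathsf{opt}/(\alpha+1)$.

Every list in the recursion has at most $\Lambda:=1+2KT=O(\mu^2\log^2n)$ legs. So the number of choices in step S2 is at most
$$(1+\Lambda|\mathcal C|)^{2K}\cdot3^{\Lambda}\cdot n^3=n^{O(\mu^2\log n)}.$$
Each choice makes at most $\Lambda$ calls to $\mathcal A$ and two recursive calls. The depth is $T=O(\mu\log n)$, so the total is $n^{O(\mu^3\log^2n)}=n^{O(\epsilon^{-3}\log^8n)}$. ∎

### Proofs of Lemmas 3.2 and 3.3

We begin by skipping a little reward at every scale of $P^*$.

**Claim 3.6.** There is a rooted subsequence $P'$ of $P^*$ with $\pi(P')\ge(1-\epsilon)\mathsf{opt}$ such that the savings $s(x):=c_{P^*}(x)-c_{P'}(x)$ satisfy
$$\mathrm{exc}_\mu(P'_{rx})\le\kappa\,s(x)\qquad\text{for all }x\in P'.$$

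*Proof.* Write $P^*=v_0,\dots,v_m$, where $m<n$. A *block of level* $\ell\in\{0,\dots,h-1\}$ is a subpath of $P^*$ from $v_{j2^\ell}$ to $v_{(j+1)2^\ell}$, for an integer $j\geq 0$ with $(j+1)2^\ell\le m$.

Consider a block whose interior nodes have total reward $\rho$. If $\rho>0$, then for each $j=1,\dots,\kappa-1$ we split the block at the first interior node where the cumulative interior reward reaches $j\rho/\kappa$. This divides the block into at most $\kappa$ edge-disjoint *pieces*, each with interior reward at most $\rho/\kappa$. If $\rho=0$, the block is a single piece.

In every block, mark one piece of largest regret. Let $P'$ be obtained by deleting the interior nodes of all marked pieces. Blocks of one level have disjoint interiors, so the reward lost is at most $h\cdot\mathsf{opt}/\kappa\le\epsilon\cdot\mathsf{opt}$.

Now let $x=v_j$ lie on $P'$. The claim is trivial for $j=0$. For $j>0$, the binary expansion of $j$ expresses $P^*_{rx}$ as a concatenation of at most $h$ blocks. Let $\eta$ be the total regret of their marked pieces. Shortcutting just these pieces saves $\eta$, and $P'_{rx}$ is a further shortcut of the result. Hence $s(x)\ge\eta$.

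These blocks have at most $\mu$ pieces in all, with total regret at most $\kappa\eta$. Assign each node of $P'_{rx}$ to the first of these pieces that contains it. This partitions $P'_{rx}$ into at most $\mu$ consecutive parts, each a subsequence of its piece. Fact 2.1 (b) gives $\mathrm{exc}_\mu(P'_{rx})\le\kappa\eta\le\kappa s(x)$. ∎

*Proof of Lemma 3.2.* **Scales.** The savings $s$ are nonnegative and nondecreasing along $P'$. Let $\sigma(x)=0$ if $s(x)=0$. Otherwise let $\sigma(x)$ be the largest number $2^j$, $j\in\mathbb Z$, that is at most $s(x)/4$. Then $\sigma$ is nondecreasing, and
$$4\sigma(x)\le s(x)\le8\sigma(x).$$
Deleting nodes from $P^*$ one at a time expresses $s(x)$ as a sum of at most $n$ terms of the form $c_{uv}+c_{vw}-c_{uw}$. If $g$ is the largest term, then $g\le s(x)\le ng$. Hence $\sigma(x)\in\Sigma$.

**Phases.** Partition $P'$ greedily into subpaths $X_1,X_2,\dots$. Each $X_i$ starts at the first unassigned node, and is the longest subpath on which $\sigma$ has a constant value $\sigma_i$ and whose regret is at most $\sigma_i$.

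Fix a value $\bar\sigma$, and suppose that the subpaths with this value are $X_a,\dots,X_b$. For $a\le i<b$, extend $X_i$ by the next edge of $P'$. These $b-a$ extended subpaths are edge-disjoint, and each has regret greater than $\bar\sigma$.

By Claim 3.6, the prefix $X_1\cdots X_b$ has a partition into at most $\mu$ parts of total regret at most $8\kappa\bar\sigma$. At most $\mu-1$ of the extended subpaths contain an edge between two parts. Each of the others lies within one part. By Fact 2.1 (a), there are at most $8\kappa$ of those, and none if $\bar\sigma=0$. So $b-a+1\le\mu+8\kappa\le9\mu$.

**Visiting nearby nodes early.** Scan the nodes of $P'$ in order, with all nodes initially unclaimed. On reaching an unclaimed node $x$, form the graph on the unclaimed nodes of $P'$ in which $y$ and $z$ are adjacent if $d(y,z)\le\sigma(x)/n$. The node $x$ *claims* its connected component $C$ in this graph, including itself.

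At $x$, insert a closed walk that traverses each edge of a spanning tree of $C$ once in each direction. This detour has length at most $|C|\sigma(x)/n$. The claimed sets are disjoint and $\sigma$ is nondecreasing. So all detours inserted up to and including the one at $x$ have total length at most $\sigma(x)$.

Let $W$ be $P'$ with all detours inserted, and let $W_i$ be the portion of $W$ arising from $X_i$. Let $P$ be the subsequence of first occurrences in $W$. It has the same node set as $P'$. Let $O_i$ be the set of nodes claimed by nodes of $X_i$. These are exactly the nodes that first occur in $W_i$, so they form a subpath $Q_i$ of $P$, which is a subsequence of $W_i$.

**The four properties.** We verify these before discarding the empty $Q_i$ and renumbering, which does not affect them. Property (i) was shown above. Fact 2.1 and Claim 3.6 give
$$\mathrm{reg}(Q_i)\le\mathrm{reg}(X_i)+\sigma_i\le2\sigma_i,\qquad \mathrm{exc}_\mu(Q_1\cdots Q_i)\le8\kappa\sigma_i+\sigma_i\le9\kappa\sigma_i .$$
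This proves (iii) and the first half of (ii).

Suppose that $x\in X_i$ claims $v$. Then $v$ does not precede $x$ on $P^*$, so
$$c_P(v)\le c_{P'}(x)+\sigma_i=c_{P^*}(x)-s(x)+\sigma_i\le c_{P^*}(v)-3\sigma_i\le D_v-3\sigma_i .$$
This completes (ii).

Finally, let $y\in O_i$ and $z\in O_j$ with $i<j$. When $y$ was claimed, $z$ was unclaimed and lay in a different component. So $d(y,z)>\sigma_i/n$, which is (iv). ∎

*Proof of Lemma 3.3.* Shortcut each part of the partition given by (iii). This yields an $r$-$w_i$ walk with at most $2\mu$ nodes, whose length $\lambda_i$ satisfies $0\le c_P(w_i)-\lambda_i\le9\kappa\sigma_i$.

Put $\delta_0=\tau_0=0$. If $\sigma_i=0$, put $\delta_i=0$, and note that $c_P(w_i)=\lambda_i$. Otherwise choose $\delta_i\in[\delta_{i-1},\delta_{i-1}+\sigma_i/n)$ so that $c_P(w_i)+\delta_i-\lambda_i$ is an integer multiple of $\sigma_i/n$. The $\delta_i$ are nondecreasing, and $\delta_i\le\sigma_i$ because $k\le n$.

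Let $\tau_i=c_P(w_i)+\delta_i$. Then $0\le\tau_i-\lambda_i\le10\kappa\sigma_i$, so $(w_i,\tau_i)\in\mathcal C$. By (ii), every $v\in O_i$ satisfies
$$c_P(v)+\mathrm{reg}(Q_i)+\delta_i\le c_P(v)+3\sigma_i\le D_v.$$
So Claim 2.2 applies. ∎

### Proof of Lemma 3.4

Let $m=|I|$. Let $R$ be the smallest radius for which some ball contains at least $m/2$ of the nodes $w_i$, $i\in I$, and let $x$ be the center of such a ball. By (iv), distinct $w_i$ are at positive round-trip distance, so $R>0$. Put $H=\mathrm{ball}(x,4R)$. The ellipse that we choose will be contained in $H$.

**Three kinds of phases.** Call phase $i$ *early* if $\sigma_i\le R/(144\kappa)$, *late* if $\sigma_i\ge8nR$, and *middle* otherwise.

The scales of the middle phases are powers of two in an open interval whose endpoints have ratio $1152\kappa n<2^{11}\kappa n$. By (i), there are at most $M$ middle phases.

Any two nodes of $H$ are at round-trip distance at most $8R$. By (iv), at most one late phase $j$ has $O_j\cap H\ne\emptyset$. A subset of $H$ can therefore cut at most three late phases: $j$, $j+1$, and the first late phase.

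The early phases form a prefix $P_0$ of $P$. By (iii), we can partition $P_0$ into at most $\mu$ consecutive *parts*, each of regret at most $R/16$.

**Choosing the ellipse.** At least $m/2-M-1\ge m/4$ indices $i\in I$ are early and have $w_i\in\mathrm{ball}(x,R)$. So some part $G$ contains $g\ge m/(4\mu)$ of these nodes $w_i$. List them as $z_1,\dots,z_g$ in their order on $G$, and let $y=z_{\lceil g/2\rceil}$.

We now choose a node $a$ and an interval $J$ of length $R/16$ such that $E(a,y,\theta)$ is balanced for *every* $\theta\in J$. Write $f(v):=c_{av}+c_{vy}-c_{ay}$.

*Case 1: $\mathrm{ball}(y,R/4)$ contains at least $g/4$ of the $z_j$.* Let $a=y$ and $J=[R/4,5R/16]$. For $\theta\in J$, the set $E(a,y,\theta)=\mathrm{ball}(y,\theta)$ contains at least $g/4$ of the nodes $w_i$, $i\in I$. Since $\theta<R$, it contains fewer than $m/2$ of them.

*Case 2: otherwise.* Let $a=z_1$ and $J=[R/16,R/8]$. For $j\le\lceil g/2\rceil$, Fact 2.1 gives $f(z_j)\le\mathrm{reg}(G)\le R/16$. So these nodes lie in the ellipse for all $\theta\in J$.

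For $j>\lceil g/2\rceil$, Fact 2.1 gives $c_{ay}+c_{yz_j}-c_{az_j}\le R/16$, and hence
$$f(z_j)\ge d(y,z_j)-R/16 .$$
If $z_j\notin\mathrm{ball}(y,R/4)$, this exceeds $R/8$, so $z_j$ lies outside the ellipse for all $\theta\in J$. The list $z_{\lceil g/2\rceil},\dots,z_g$ has at least $g/2$ members. Fewer than $g/4$ of them lie in $\mathrm{ball}(y,R/4)$, and its first member $y$ is one of those. So at least $g/4$ nodes $z_j$ lie outside the ellipse.

In both cases, each side contains at least $g/4\ge m/(16\mu)$ of the nodes $w_i$, $i\in I$.

Also, $a,y\in\mathrm{ball}(x,R)$ and $\theta\le R$ in both cases. If $f(v)\le\theta$, then
$$d(a,v)\le c_{av}+c_{vy}+c_{ya}\le\theta+d(a,y)\le3R .$$
Thus $E(a,y,\theta)\subseteq H$.

**Counting the early phases that are cut.** Choose $\theta$ uniformly from $J$, and let $Z=E(a,y,\theta)$. Say that an edge *crosses* if exactly one of its ends lies in $Z$. An edge $uv$ crosses with probability at most $16|f(v)-f(u)|/R$.

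Fix a part that meets $H$; no edge of any other part can cross. Let $G'$ be its subpath from its first node $b$ in $H$ to its last node $b'$ in $H$. Since $Z\subseteq H$, at most two edges of this part outside $G'$ can cross. For an edge $uv$ of $G'$,
$$f(v)-f(u)=\big(c_{uv}+c_{vy}-c_{uy}\big)-\big(c_{au}+c_{uv}-c_{av}\big),$$
and both bracketed terms are nonnegative. Adding the two terms and summing over $G'$ gives a telescoping sum:
$$
\begin{aligned}
\sum_{uv\in G'}|f(v)-f(u)|&\le2c(G')+(c_{b'y}-c_{by})+(c_{ab}-c_{ab'})\\
&\le2c_{bb'}+2\,\mathrm{reg}(G')+2c_{b'b}\\
&\le 2d(b,b')+R/8\ \le\ 17R .
\end{aligned}
$$
So the expected number of crossing edges in this part is at most $16\cdot17+2=274$. There are fewer than $\mu$ edges between parts. Hence, for some $\theta\in J$, at most $275\mu$ edges of $P_0$ cross.

If $Z$ cuts an early phase $i$, then $P_{w_{i-1}w_i}$ contains a crossing edge. These subpaths of $P_0$ are edge-disjoint, so $Z$ cuts at most $275\mu$ early phases. In total it cuts at most $275\mu+M+3$ phases. This is at most $K$, because $M\ge99\mu$. ∎

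### Part (b) of Theorem 3.1

With bounded integer distances, we can afford to guess an entire schedule, as in [9]. We avoid the factor of three lost there by skipping only an $\epsilon$-fraction of the phases, as is done in [11] for special metrics.

Let $q=\lceil2/\epsilon\rceil$. For $i\ge1$, let $\ell(i)=\lfloor(i-1)/(2q)\rfloor$, and redefine $\sigma_i:=2^{\ell(i)}-1$.

> **Algorithm 2 (Deadline TSP with integer distances at most $\Delta$).**
>
> **B1** Try every $k\le1+2q(\log n\Delta+1)$, and every choice of nodes $u_i,w_i$ and integers $j_i\in\{0,\dots,n\}$ for $i=1,\dots,k$. Put $p_0=(w_0,\tau_0)=(r,0)$ and $p_i=(w_i,\tau_i)$, where
> $$\tau_i=\tau_{i-1}+c_{w_{i-1}u_i}+c_{u_iw_i}+j_i\sigma_i/n .$$
> For each choice, do the following.
>
> - **B1.1** Set $\omega_v=\pi_v$ for all $v$, and perform $q$ rounds. In each round, for $i=1,\dots,k$, use $\mathcal A$ to find a route for $(p_{i-1},p_i)$ with rewards $\omega_v$ on $N(p_i)$ and zero elsewhere. This route *serves* the nodes of $N(p_i)$ that it visits. After each call, multiply $\omega_v$ by $1-1/q$ for every node served.
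> - **B1.2** Try all $q^k$ ways of choosing one of the routes found for each leg, and convert each concatenation into a feasible path.
>
> **B2** Return the best path found.

Since $q=O(n)$, the algorithm uses $n^{O(\epsilon^{-1}\log n\Delta)}$ calls and operations.

**Lemma 3.7.** For some choice in step B1, the checkpoints form a schedule with sets $O_1,\dots,O_k$ of total reward at least $(1-1/q)\mathsf{opt}$.

*Proof.* Partition $P^*$ greedily into subpaths $X_1,\dots,X_k$. Here $X_i$ starts at the first unassigned node $u_i$, and is the longest subpath with regret at most $\sigma_i$. By integrality,
$$\mathrm{reg}(P^*_{u_iu_{i+1}})\ge2^{\ell(i)}\qquad\text{for } i<k.$$
Since $c(P^*)\le n\Delta$, the value $k$ is in the range tried in step B1.

Choose the residue class of indices modulo $q$ whose subpaths have least total reward. For $i$ in this class, let $Q_i$ be the single node $u_i$. For all other $i$, let $Q_i=X_i$. The path $P=Q_1\cdots Q_k$ has reward at least $(1-1/q)\mathsf{opt}$.

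For each $\ell<\ell(i)$, we shortcut two subpaths $X_j$ with $\ell(j)=\ell$, and each saves time at least $2^\ell$. Hence every $v\in Q_i$ satisfies
$$c_P(v)\le D_v-2\big(2^{\ell(i)}-1\big)=D_v-2\sigma_i .$$

Let $w_i$ be the last node of $Q_i$. Let $j_i$ be the least nonnegative integer with $j_i\sigma_i/n\ge\mathrm{reg}(Q_i)$, so that $j_i\le n$. Then $\delta_i:=\tau_i-c_P(w_i)$ is nondecreasing in $i$, and $\delta_i\le\sigma_i$ because $k\le n$. Since also $\mathrm{reg}(Q_i)\le\sigma_i$, Claim 2.2 applies. ∎

*Proof of Theorem 3.1 (b).* Consider the choice given by Lemma 3.7, and let $O=\bigcup_iO_i$. We track the potential $\Phi:=\sum_v(\pi_v-\omega_v)$ during step B1.1.

Suppose that a round starts with potential $\Phi$, and ends with potential $\Phi'$ and weights $\omega'$. Weights never increase, so the call for leg $i$ in this round raises the potential by at least $\omega'(O_i)/(\alpha q)$. Therefore
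$$\Phi'-\Phi\ge\frac{\omega'(O)}{\alpha q}\ge\frac{\pi(O)-\Phi'}{\alpha q}.$$
Equivalently, $\pi(O)-\Phi'\le(\pi(O)-\Phi)/(1+\frac1{\alpha q})$. After $q$ rounds, we thus have
$$\frac{\Phi}{\pi(O)}\ge1-\Big(1+\frac1{\alpha q}\Big)^{-q}\ge1-e^{-\frac{q}{\alpha(q+1)}}\ge\frac q{q+1}\big(1-e^{-1/\alpha}\big),$$
where we may assume $\pi(O)>0$. The second inequality uses $\ln(1+z)\ge z/(1+z)$ and $\alpha\ge1$. The third uses the concavity of $1-e^{-z}$.

Now pick one of the $q$ routes for each leg, uniformly and independently. Suppose that $n_{v,i}$ of the routes for leg $i$ serve $v$. Then $v$ remains unserved with probability
$$\prod_i\Big(1-\frac{n_{v,i}}q\Big)\le\Big(1-\frac1q\Big)^{\sum_in_{v,i}} .$$
So the expected reward is at least the final value of $\Phi$. Some combination in step B1.2 therefore has reward at least
$$\frac{q-1}{q+1}\big(1-e^{-1/\alpha}\big)\mathsf{opt}\ge(1-\epsilon)\big(1-e^{-1/\alpha}\big)\mathsf{opt}. \qquad∎$$

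**Remark 3.8.** We have not tried to optimize the exponent in part (a). Algorithm 1 guesses polylogarithmically many checkpoints at once, so improving the constants in our lemmas would not by itself give polynomial time.

## 4 Extensions

Friggstad and Swamy reduce several other problems to deadline TSP in polynomial time. Theorem 3.1 (a) carries over to each of them.

**Corollary 4.1.** Fix $\epsilon>0$. In symmetric metrics with arbitrary integer distances given in binary, each of the following problems has a deterministic $(3+\epsilon)$-approximation that runs in time $n^{O(\log^8n)}$ times a polynomial in the input length.

1. *Monotone-reward TSP*, where the reward of each node is a nonnegative, nonincreasing function of its visiting time, given by a value oracle.
2. *Point-to-point deadline TSP*, where the path must also end at a given node within a given length bound.
3. *TSP with release dates*, where nodes have release dates instead of deadlines, waiting is allowed, and the total time is bounded.

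*Proof.* By [9, Theorem 4.1 (1)], for any $\delta\in(0,1/2)$, a monotone-reward instance can be transformed in polynomial time into a deadline-TSP instance with $O(\frac n\delta\log\frac n\delta)$ clients. A $\rho$-approximation for the new instance gives a $\rho/(1-2\delta)$-approximation for the original one. The new instance has co-located clients, which our algorithm permits.

By [9, Section 4.2], the second problem reduces without loss to one deadline-TSP instance on at most $n$ nodes. The third reduces without loss to at most $n$ such instances. In each case we apply Theorem 3.1 (a) with the orienteering algorithm of [5]. ∎
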